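# Interrupted DP-SGD: A Square-Root Law for Mid-Batch Model Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

In the asynchronous DP-SGD of van Dijk et al., a client adopts a new global model the moment it arrives, even in the middle of a mini-batch. We ask what these interrupts cost in privacy. An added record delays the records behind it and can push them onto other models, so $m$ interrupts raise the worst-case sensitivity from $1$ to $2m+1$. For Poisson sampling with expected batch size $s$ and noise multiplier $\sigma$, we prove that the actual factor in $\epsilon$ is of order $\min\{m+1,\sqrt s,\sqrt\sigma\}$. The upper and lower bounds match over the whole training run and do not depend on the dimension. Thus, for large batches and unrestricted interrupts, noise $\sigma$ protects only as well as noise $\sqrt\sigma$ does without interrupts. We also determine the cost when the server has a total budget of interrupts and when it sees the batch sizes. Finally, shuffling each batch caps the factor at $3$, and no rule for ordering the sampled positions achieves a smaller constant.

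## 1 Introduction

DP-SGD [1] samples a mini-batch, sums its clipped gradients and adds Gaussian noise. Van Dijk, Nguyen, Nguyen, Nguyen and Nguyen [2] give a closed-form rule for choosing its parameters. Under mild side conditions, $k$ epochs are $(\epsilon,\delta)$-DP if

$$\sigma=\sqrt{2(\epsilon+\ln(1/\delta))/\epsilon}\tag{1}$$

and the work is spread over at least about $2k^2/\epsilon$ rounds. They state the same guarantee for an asynchronous client, in which an interrupt routine replaces the model while a batch is being processed.

For such a client, the gradient of a record depends on its rank in the batch, and hence on which other records were sampled. We determine the resulting privacy loss.

- **A closed formula.** With up to $m$ interrupts per round, $\epsilon$ grows by at most a constant times
$$\kappa=\min\{m+1,\sqrt s,\sqrt\sigma\}.$$
The worst-case sensitivity keeps growing with $m$, so an argument based on it alone cannot give this bound.
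- **Tightness.** One-dimensional least squares attains the bound. Under (1) and for large batches, the number of rounds needed rises from order $k^2/\epsilon$ to order $k^2\ln^{1/2}(1/\delta)/\epsilon^{3/2}$. With only one interrupt per round on average, it is of order $k^2\ln^{1/4}(1/\delta)/\epsilon^{5/4}$. In particular, the guarantee of [2] does not extend to the asynchronous client in general.
- **Repairs.** A uniformly random processing order restores the usual accountants at three times the noise, and the constant $3$ is optimal. A client that can wait and keep old models needs no extra noise.

**Outline:** Section 2 defines the model and Section 3 states the results. Section 4 evaluates a lower bound at the parameters of [2], and Section 5 discusses related work. All proofs are in the appendices.

## 2 Asynchronous Differentially Private SGD

### 2.1 $(\epsilon,\delta)$-Differential Privacy

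A data set is a list of records. Throughout, $d$ has $N$ records and $d'$ arises from $d$ by inserting one record $x^*$ anywhere. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if, for all such pairs and all events $B$,

$$\Pr[\mathcal M(d')\in B]\le e^\epsilon\Pr[\mathcal M(d)\in B]+\delta,$$

and likewise with $d$ and $d'$ exchanged. Adding a record is the adjacency used in [1, 2]. The choice matters here, since overwriting a record in place moves no other record.

### 2.2 DP-SGD with Interrupts

We normalize the clipping constant to $1$ and write $[x]=x/\max\{1,\|x\|\}$. The sampling rate is $q$, the expected batch size is $s=qN$, and $T$ rounds make $k=qT$ epochs. Every gradient takes one unit of time.

**Algorithm 1 (round $i$).**

1. Using the earlier messages, the server fixes a schedule $w_1,w_2,\dots$, where $w_h$ is the model held by the client in time slot $h$. The number of *interrupts* is $m_i=\#\{h:w_{h+1}\ne w_h\}$.
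2. The client puts each record into the batch $J$ independently with probability $q$. Let $y_1,\dots,y_{|J|}$ be the batch in storage order. We call $h$ the *rank* of $y_h$.
3. The client sends $F(J)+\mathcal N(0,\sigma^2\mathbf I)$, where $F(J)=\sum_h[\nabla f(w_h,y_h)]$.

An *$(m,\bar m)$-server* always satisfies $m_i\le m$ and $\sum_i m_i\le\bar mT$, where $0\le\bar m\le m$. We call Algorithm 1 private if it is private against every such server, for every loss $f$ and in every dimension. The protocol of [2] issues one broadcast per round, but broadcasts may lag and arrive in bursts. This corresponds to $\bar m$ of order $1$ and $m$ of the order of the tolerated lag.

In the *plain view* the server observes only the noisy sums, as in the analysis of [2]. In the *timed view* it also observes each $|J|$, which is the duration of the round.

## 3 Accounting for Interrupts

The proof of Lemma B.3 in [2] splits an interrupted batch into parts, one for each model, and carries over the synchronous analysis. This is valid if $x^*$ leaves the other records in their parts. In Algorithm 1, however, sampling $x^*$ raises every later rank by one. One record can cross each interrupt, and we only have

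$$\|F(J\cup\{x^*\})-F(J)\|\le 2m_i+1.\tag{2}$$

Three questions arise. [Q1] Does the randomness of the batch give a better guarantee than (2)? [Q2] How much can a server really learn? [Q3] What should a client do about it?

### 3.1 Main Contribution: The Square-Root Law

Fix $a\ge1$ and write $\ell=\ln(1/\delta)$. We assume

$$q\le\tfrac12,\qquad s\ge1,\qquad 1\le\sigma\le\sqrt T,\qquad T^{-a}\le\delta\le\delta_0,\tag{3}$$

and, in the timed view, $s\ge c_3\ln T$. Here $\delta_0$ is sufficiently small and $c_3$ sufficiently large, depending only on $a$. The condition $\sigma\le\sqrt T$ follows from the hypotheses of the main theorem of [2]. Define

$$\Gamma_0=\min\{\kappa^2,\,1+\bar m\kappa\},\qquad
\Gamma=\begin{cases}\Gamma_0&\text{plain view,}\\ \Gamma_0+\sigma^2/s&\text{timed view,}\end{cases}
\qquad \mu=\frac{q\sqrt{\Gamma T}}{\sigma}.$$

Without interrupts $\Gamma_0=1$. If $\bar m=m$, then $\frac34\kappa^2\le\Gamma_0\le\kappa^2$.

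**Theorem 3.1.** *Under these assumptions, if $\mu\le1$, then Algorithm 1 is $(c_2\mu\sqrt\ell,\delta)$-DP, where $c_2$ depends only on $a$.*

The proof combines two effects. First, over a stretch of $L$ ranks, the changes caused by a delay of one slot cancel down to order $\sqrt L$, whatever the models are. Second, Poisson sampling can absorb the delay by sampling one record fewer in that stretch, at a cost of order $1/L$ in divergence. The total cost $L/\sigma^2+1/L$ is smallest at $L=\sigma$, where it is of order $1/\sigma$.

We use only that the contribution of a record has norm at most $1$ and is determined by the record and its rank. The theorem therefore also covers public dropout masks or augmentations that are indexed by batch position.

### 3.2 Main Contribution: Matching Lower Bound

**Theorem 3.2.** *Under the same assumptions, if $\mu\ge\sqrt\delta$, then Algorithm 1 is not $(c_1\min\{\mu,1\}\sqrt\ell,\delta)$-DP, where $c_1>0$ is absolute. This holds for one-dimensional least squares and a non-adaptive server.*

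For $\sqrt\delta\le\mu\le1$, the optimal $\epsilon$ is therefore of order $\mu\sqrt\ell$. In the parametrization of [2] this reads as follows.

**Corollary 3.3.** *Assume in addition (1) and $\delta^{1/4}\le\epsilon\le1$. There are $c_4,c_5>0$, depending only on $a$, such that Algorithm 1 is $(\epsilon,\delta)$-DP if $T\ge c_5\Gamma k^2/\epsilon$, and is not if $T\le c_4\Gamma k^2/\epsilon$.*

In the plain view with $s\ge\sigma$, we obtain these orders of magnitude.

| Interrupts | Optimal $\epsilon$ | Rounds needed under (1) |
|---|---|---|
| none | $q\sqrt{T\ell}/\sigma$ | $k^2/\epsilon$ |
| $m\ge\sqrt\sigma$, $\bar m=1$ | $q\sqrt{T\ell}/\sigma^{3/4}$ | $k^2\ell^{1/4}/\epsilon^{5/4}$ |
| $m=\bar m\ge\sqrt\sigma$ | $q\sqrt{T\ell}/\sigma^{1/2}$ | $k^2\ell^{1/2}/\epsilon^{3/2}$ |

For example, take $\delta=1/N$, $\epsilon=N^{-1/10}$, $k=N^{1/10}$ and $T=\lceil3k^2/\epsilon\rceil$. For large $N$, these values satisfy both the hypotheses of [2, Theorem 3.1] and ours with $a=4$. If $m\ge\sqrt\sigma$ and $\bar m>0$ is fixed, then $\Gamma\to\infty$ and $(\epsilon,\delta)$-DP fails. This does not affect the synchronous result of [2].

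### 3.3 Main Contribution: Implementing Interrupts Safely

Let $\mathsf G_\Delta$ be the pair $\big(\mathcal N(0,1),\ (1-q)\mathcal N(0,1)+q\mathcal N(\Delta/\sigma,1)\big)$. Standard accountants analyse $\mathsf G_1$. With $\Phi$ the standard normal distribution function, the total variation distance within $\mathsf G_\Delta$ is

$$q\big(2\Phi(\Delta/(2\sigma))-1\big)\le \frac{q\Delta}{\sigma\sqrt{2\pi}}.$$

An *ordering rule* chooses the processing order from the set of sampled positions, possibly at random.

**Theorem 3.4.** *Consider the plain view, with any $q$, $\sigma$ and $T$.*

*(a) If each batch is processed in uniformly random order, then for any number of interrupts the pair of transcript laws is a post-processing of $T$ independent copies of $\mathsf G_3$.*

*(b) For every ordering rule, there is a one-round instance with a single interrupt whose total variation distance is at least*
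$$\frac{3q}{\sigma\sqrt{2\pi}}\Big(1-O(s^{-1/3})-\frac{s+9}{\sigma^2}\Big).$$
*There is another whose distance is at least $1-O(s^{-1/3})$ times that of $\mathsf G_2$.*

*(c) Suppose each sampled record draws an independent time stamp, uniform on $[0,s]$, and is evaluated at the model that was current at that time. Then (a) holds with $\mathsf G_1$. If records are processed in stamp order and as early as possible, the largest delay between a stamp and the start of its computation has expectation at most $5\sqrt s$.*

So a client that shuffles may use an existing Poisson accountant with $\sigma/3$ in place of $\sigma$. When $1\ll s\ll\sigma^2$, no ordering rule permits a smaller factor. For large batches, none permits a factor below $2-o(1)$ at any noise level. Time stamps remove the factor at the price of some idling and stored models.

## 4 Numerical Examples

The constant in Theorem 3.1 is not optimized. The following explicit bound shows that the effect is already large at moderate parameters. The $\chi^2$ divergence of a round determines the first moment in the accountant of [1]. Without interrupts it is at most $q^2(e^{1/\sigma^2}-1)$.

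**Proposition 4.1.** *For $q\le1/2$ and every integer $1\le L\le s$, there is a round with $L+1$ interrupts for which, in the plain view,*
$$\chi^2\big(\mathcal M(d')\,\|\,\mathcal M(d)\big)\ge\frac{q^2\,(2+\sqrt{1+12L})^2}{9\,\big(\sigma^2+(L+q)(L+q+1)\big)}.$$

We evaluate this at the values of $N$, $s$ and $\sigma$ used in [2].

| Setting | $N$ | $s$ | $\sigma$ | Interrupts | $\chi^2/q^2$ at least | $e^{1/\sigma^2}-1$ | Ratio |
|---|---|---|---|---|---|---|---|
| LIBSVM | 10000 | 26 | 19.30 | 17 | 0.0435 | 0.00269 | $>16$ |
| MNIST | 60000 | 370 | 12.11 | 11 | 0.0731 | 0.00684 | $>10$ |
| CIFAR10 | 50000 | 689 | 6.572 | 5 | 0.142 | 0.0234 | $>6$ |

These figures concern adversarial data and schedules. They are not claims about the simulations in [2], which tolerate a lag of only one round.

## 5 Related Work

Casacuberta, Shoemate, Vadhan and Wagaman [3] show that finite-precision arithmetic makes sums depend on order and inflates their sensitivity. They use random permutations as one repair. Commey [4] studies records coupled through shared quantization scales. He notes the sharp worst-case sensitivity $2|J|-1$ for arbitrary batch-dependent contributions, and that contributions local to each record avoid the problem. Theorem 3.4(c) is an instance of that principle. The bounds in [3, 4] are worst-case in nature, like (2). We know of no earlier tight analysis of rank-dependent contributions under subsampling.

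A displaced record is known to double the sensitivity for fixed-size batches [5] and for truncated batches [6]. Feldman, McMillan and Talwar [7] treat observable batch sizes by adding dummies. Our coupling borrows from these works the idea of trading the added record for another one at the price of a shifted count. We apply it inside a window whose length is tuned to $\sigma$.

The cancellation in Lemma A.1 is a discrete analogue of Davie's estimate for bounded functions along shifted Brownian paths [8]. Its proof adapts the time-reversal approach of Shaposhnikov [9], which is in the spirit of the forward-backward decomposition of Lyons and Zheng [10]. Our composition step is the moment accountant of [1], applied after a truncation.

## 6 Conclusion

Mid-batch model updates multiply the privacy loss of DP-SGD by a factor of order $\min\{m+1,\sqrt s,\sqrt\sigma\}$. Shuffling caps this factor at $3$, and time stamps remove it. We leave open the sharp constant in the $\sqrt\sigma$ regime, and the case where the time taken by a gradient depends on the record.

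## Appendix A: Proof of the Privacy Guarantee

Section A.1 proves the cancellation estimate and Section A.2 constructs the coupling that absorbs the delay. Section A.3 combines them for one round, and Section A.4 composes the rounds.

We may fix the server's coins. Given the history, put $g_h(x)=[\nabla f(w_h,x)]$. Let $P$ be the law of the round's output on $d$, and let $Q$ be its law on $d'$ given that $x^*$ is sampled. The law on $d'$ is then $(1-q)P+qQ$.

The letter $c$ denotes constants that depend only on a moment order $p$, which will depend only on $a$. We write $\|\cdot\|_p$ for $L^p$ norms. We use the Rosenthal–Burkholder inequality [11, Theorem 4.1]: for martingale differences $D_t$ in a Hilbert space and $p\ge2$,

$$\Big\|\max_j\big\|\textstyle\sum_{t\le j}D_t\big\|\Big\|_p\le c\,\Big\|\sum_t\mathbb E\big[\|D_t\|^2\mid\text{past}\big]\Big\|_{p/2}^{1/2}+c\,\Big(\sum_t\mathbb E\|D_t\|^p\Big)^{1/p}.\tag{4}$$

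### A.1 Main Lemma

**Lemma A.1.** *Let $\xi_1,\dots,\xi_n$ be independent Bernoulli$(q)$ variables with $q\le1/2$, and let $S_t=\xi_1+\dots+\xi_t$. Let $\varphi_1,\dots,\varphi_n$ be arbitrary maps from the integers to the unit ball of a Hilbert space. Put*
$$D^*=\max_{i\le j}\Big\|\sum_{t=i}^j\big(\varphi_t(S_t)-\varphi_t(S_{t-1})\big)\Big\|.$$
*Then $\|D^*\|_p\le c\sqrt{1+qn}$ for every $p\ge2$.*

**Proof.** The $t$-th summand vanishes unless $\xi_t=1$. Multiplying it by $1-q$ is therefore the same as multiplying it by $\xi_t-q$. Hence

$$(1-q)\big(\varphi_t(S_t)-\varphi_t(S_{t-1})\big)=B_t-A_t+(S_t/t-q)\,\varphi_t(S_t),$$

where $A_t=(\xi_t-q)\varphi_t(S_{t-1})$ and $B_t=(\xi_t-S_t/t)\varphi_t(S_t)$.

The last terms contribute at most $\Lambda=\sum_{t\le n}|S_t/t-q|$. By (4), $\|S_t-qt\|_p\le c((qt)^{1/2}+(qt)^{1/p})$. Dividing by $t$ and summing gives

$$\|\Lambda\|_p\le c\big(2(qn)^{1/2}+p(qn)^{1/p}\big)\le c\sqrt{1+qn}.$$

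The $A_t$ are martingale differences of norm at most $1$. Their conditional second moments sum to at most $qn$.

For the $B_t$, let $\mathcal G_t$ be generated by $S_t,\xi_{t+1},\dots,\xi_n$. These fields grow as $t$ decreases, and exchangeability gives $\mathbb E[\xi_t\mid\mathcal G_t]=S_t/t$. Thus $B_t$ is $\mathcal G_{t-1}$-measurable with $\mathbb E[B_t\mid\mathcal G_t]=0$. So $B_n,\dots,B_1$ are martingale differences of norm at most $1$. Their conditional second moments sum to at most $\sum_tS_t/t\le qn+\Lambda$.

For both sequences the $p$-th moments sum to at most $qn$. A sum over an interval is a difference of two partial sums, so (4) completes the proof. ∎

We apply the lemma to a block of consecutive records $z_1,\dots,z_n$, conditionally on the sampling outside the block. A sampled $z_t$ has rank $o+S_t$ for a fixed offset $o$. Suppose the ranks of all sampled records in some interval of the block rise by one. The clipped sum then changes by at most $D^*$, with $\varphi_t(h)=g_{o+h+1}(z_t)$. If they all fall by one, the same holds with $\varphi_t(h)=g_{o+h}(z_t)$, where $g_0=0$. The interval may be random.

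### A.2 Absorbing the Delay

**Lemma A.2.** *Let $p\ge4$ and $L\ge4p$ be integers, with $L\le s/4$ in the timed view. There is a measure $Q^\circ\le Q$ that has a density $R$ with respect to $P$ and satisfies the following.*

1. *The mass $\eta$ of $Q-Q^\circ$ is at most $q^L$ in the plain view, and at most $q^L+e^{-s/16}$ in the timed view.*
2. *$\|\sqrt R-1\|_2\le c/\sqrt L+(m_i+1)/\sigma$.*
3. *If $L\le5p\sigma$, then $\|R-1\|_p\le c/\sqrt L$.*

*The norms are taken under $P$.*

**Proof.** *The coupling.* In the plain view, consider the records stored after $x^*$. In the timed view, consider a side of $x^*$ that has $N'\ge N/2$ records. Number these records $1,2,\dots$ moving away from $x^*$. Continue with infinitely many fictitious records, which are sampled like the others but are neither summed nor counted.

Let $J$ be the batch drawn from $d$, and let $\tau_1<\tau_2<\cdots$ be the sampled numbers on the chosen side. Draw $I$ uniformly from $\{1,\dots,L\}$. Form $J'$ from $J$ by deleting record $\tau_I$ and adding $x^*$. Let $\tau'$ be the sequence $\tau$ without $\tau_I$, so that $\tau'_L=\tau_{L+1}$.

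Let $\mathcal E$ be the sure event in the plain view, and the event $\{\tau_{L+1}\le N'\}$ in the timed view. In the latter case $|J'|=|J|$ on $\mathcal E$, and Chernoff's bound gives $\Pr[\mathcal E^c]\le e^{-s/16}\le e^{-L/4}$. Define

$$\rho_0=\frac{L(1-q)}{q(\tau_{L+1}-L)},\qquad\rho=\rho_0\mathbf 1_{\mathcal E}.$$

Fix $t_1<\dots<t_L=t$ with $t>L$. If $\tau'$ begins with these values, there are $t-L$ possibilities for the deleted number, and each determines $I$. This event therefore has probability

$$\frac{t-L}{L}\,q^{L+1}(1-q)^{t-L-1}.$$

Multiplying by $\rho_0$ gives $q^L(1-q)^{t-L}$, the probability that $\tau$ begins with the same values. The later gaps are independent geometric variables in both sequences.

Consequently, under the weight $\rho$, the batch $J'$ has the law of a batch from $d'$ conditioned to contain $x^*$, with one event removed. That event is that the $L$-th sampled number equals $L$ or, in the timed view, exceeds $N'$. Its probability obeys the bound in item 1. In particular $\mathbb E\rho\le1$.

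*The weight.* The variable $X=\tau_{L+1}-L-1$ has $\Pr[X=x]=\binom{x+L}{x}q^{L+1}(1-q)^x$. For an integer $r\le L/2$, shifting the summation index by $r$ gives

$$\mathbb E\frac1{(X+1)\cdots(X+r)}\le\Big(\frac q{1-q}\Big)^r\frac{(L-r)!}{L!}.$$

Since $(X+1)\cdots(X+r)\le r!\,(X+1)^r$, we get $\mathbb E\rho_0^r\le2^rr!$. Taking $r=2p$ shows $\|\rho_0\|_{2p}\le c$.

Next, $1/\rho_0-1=(q\tau_{L+1}-L)/(L(1-q))$. Here $q\tau_{L+1}$ is a sum of $L+1$ independent variables of mean $1$, whose moments are bounded uniformly in $q$. By (4), $\|1/\rho_0-1\|_{2p}\le c/\sqrt L$. Hölder's inequality yields

$$\|\rho-1\|_p\le\|\rho_0\|_{2p}\,\|1/\rho_0-1\|_{2p}+\Pr[\mathcal E^c]^{1/p}\le c/\sqrt L.\tag{5}$$

*The displacement.* Put $V=(F(J')-F(J))\mathbf 1_{\mathcal E}$. On $\mathcal E$, the only common records whose ranks change are those between $x^*$ and record $\tau_I$. There are at most $I-1$ of them, and they all move one step in the same direction. Counting also the added and the deleted record,

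$$\|V\|\le\min\{2L,\ 2m_i+2\}.$$

Let $n=\lceil2L/q\rceil$, so that $\Pr[\tau_L>n]\le e^{-L/4}$. If $\tau_L\le n$, then $\|V\|\le2+D^*$, where $D^*$ refers to the block of real records numbered at most $n$. Lemma A.1 gives

$$\|V\|_{2p}\le2+c\sqrt{1+qn}+2Le^{-L/(8p)}\le c\sqrt L.\tag{6}$$

*The noise.* Let $Z$ be an independent standard Gaussian vector. Let $O=F(J)+\sigma Z$, together with $|J|$ in the timed view, so that $O$ has law $P$. Given $\tau$, $J$ and $I$, the weight

$$G=\exp\big(\langle V,Z\rangle/\sigma-\|V\|^2/(2\sigma^2)\big)$$

shifts $\sigma Z$ by $V$. Hence $Q^\circ(B)=\mathbb E[\rho G\,\mathbf 1\{O\in B\}]$ defines a measure $Q^\circ\le Q$ that satisfies item 1. Its density is $R=\mathbb E[\rho G\mid O]$.

The mean of $(\sqrt G-1)^2$ over $Z$ is $2-2e^{-\|V\|^2/(8\sigma^2)}\le\|V\|^2/(4\sigma^2)$. By convexity of $x\mapsto(\sqrt x-1)^2$,

$$\|\sqrt R-1\|_2\le\|\sqrt\rho-1\|_2+\|\sqrt\rho\,(\sqrt G-1)\|_2\le\|\rho-1\|_2+\frac{m_i+1}\sigma.$$

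Together with (5), this proves item 2.

If $L\le5p\sigma$, then $u=\|V\|/\sigma\le10p$. In this range, $\|e^{uZ_1-u^2/2}-1\|_{2p}\le cu$ for a standard normal $Z_1$. So (6) gives $\|G-1\|_{2p}\le c\sqrt L/\sigma\le c/\sqrt L$. Item 3 follows from

$$\|R-1\|_p\le\|\rho G-1\|_p\le\|\rho-1\|_p+\|\rho\|_{2p}\|G-1\|_{2p}.\qquad∎$$

### A.3 One Round

Assume the hypotheses of Theorem 3.1. Set $p=8\lceil a+2\rceil$ and $\kappa_i=\min\{m_i+1,\sqrt s,\sqrt\sigma\}$. Let $\omega=0$ in the plain view and $\omega=1/s$ in the timed view.

**Lemma A.3.** *There is $Q^\circ\le Q$, with density $R$ and missing mass $\eta$, such that*
$$\eta\le2T^{-p},\qquad\|R-1\|_p^2\le c\,(1/\sigma+\omega),\qquad\|R-1\|_2^2\le c\,(\kappa_i^2/\sigma^2+\omega).$$

**Proof.** Apply Lemma A.2 with $L=\lceil4p\sigma\rceil$ in the plain view, and with $L=\min\{\lceil4p\sigma\rceil,\lfloor s/4\rfloor\}$ in the timed view. Item 3 gives the second bound.

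Since $\mu\le1$ and $\Gamma\ge1$, we have $q\le\sigma/\sqrt T$. If $\sigma\le T^{1/4}$, then $q^\sigma\le q\le T^{-1/4}$. Otherwise $q^\sigma\le2^{-\sigma}\le1/\sigma\le T^{-1/4}$. Thus $q^{4p\sigma}\le T^{-p}$. In the timed view, a large $c_3$ ensures that $\lfloor s/4\rfloor\ge4p$ and that $2^{-\lfloor s/4\rfloor}$ and $e^{-s/16}$ are at most $T^{-p}$. This proves the first bound.

Let $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. The same distance between $Q$ and $Q^\circ$ is at most $\sqrt\eta$, so

$$\big|\,H-\|\sqrt R-1\|_2\,\big|\le\sqrt\eta.\tag{7}$$

In the plain view, couple $J$ with $J\cup\{x^*\}$. Joint convexity of $H^2$, inequality (2) and Lemma A.1 give

$$H^2\le\frac{\mathbb E\|F(J\cup\{x^*\})-F(J)\|^2}{4\sigma^2}\le\frac{c\min\{(m_i+1)^2,s\}}{\sigma^2}.$$

In the timed view, apply items 1 and 2 of Lemma A.2 and (7) to the measure obtained with $L=\lfloor s/4\rfloor$. This gives $H^2\le c((m_i+1)^2/\sigma^2+1/s)$.

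For $x\ge0$ we have $(x-1)^2\le9(\sqrt x-1)^2+(x-1)^4$, as one sees by separating $x\le4$ from $x>4$. Together with (7) and the first two bounds, this yields

$$\|R-1\|_2^2\le c\min\{H^2+\sigma^{-2}+\omega,\ \sigma^{-1}+\omega\}.$$

In the plain view this is the claim. In the timed view it is at most $c(\min\{(m_i+1)^2,\sigma\}/\sigma^2+1/s)$. That is the claim if $s\ge\sigma$, and it is at most $2c/s$ otherwise. ∎

### A.4 Proof of Theorem 3.1

By (3), choosing $\delta_0$ small makes $T$ as large as we need. Put $\lambda=\sqrt\ell/\mu\ge1$ and

$$b=\frac1{12\lambda q}=\frac{\sqrt{\Gamma T}}{12\sigma\sqrt\ell}.$$

*Truncation.* For each round and history, take $R$ from Lemma A.3. Let $X$ be $(R-1)\mathbf 1\{|R-1|\le b\}$ minus its mean under $P$. Then $|qX|\le1/(6\lambda)$ and $\mathbb E_PX^2\le\|R-1\|_2^2$. In particular, $\hat P=(1+qX)P$ is a probability measure.

With $W=(R-1)\mathbf 1\{|R-1|>b\}$, we have

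$$(1-q)P+qQ-\hat P=q\big[(Q-Q^\circ)+(W-\mathbb E_PW-\eta)P\big].$$

Since $qb\le1$, the total variation distance between $\hat P$ and the law on $d'$ is at most

$$q(\eta+\mathbb E_P|W|)\le\eta+\big(\|R-1\|_p/b\big)^p.$$

From $\Gamma\ge1$, $\Gamma\ge\sigma^2\omega$ and $\sigma\le\sqrt T$ we get

$$\|R-1\|_p/b\le c\sqrt{(\sigma+1)\ell/T}\le c\sqrt\ell\,T^{-1/4}\le T^{-1/8}$$

for large $T$, because $\ell\le a\ln T$. The distance in one round is thus at most $3T^{-a-2}$. Let $\hat{\mathcal M}$ be the transcript law obtained by using $\hat P$ in every round. It is within total variation $3\delta/T$ of $\mathcal M(d')$.

*Moments.* Let $\alpha\in\{\lambda+1,-\lambda\}$ and $|y|\le1/(6\lambda)$. Then $\alpha(\alpha-1)\le2\lambda^2$ and $(1+y)^{\alpha-2}\le e$. Taylor's theorem gives $(1+y)^\alpha\le1+\alpha y+e\lambda^2y^2$. Hence

$$\mathbb E_P(1+qX)^\alpha\le\exp\big(c\lambda^2q^2(\kappa_i^2/\sigma^2+\omega)\big).$$

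We have $\kappa_i\le\kappa$. Also $\kappa_i^2\le1+2m_i\kappa$, since $\kappa_i=1$ if $m_i=0$ and $\kappa_i\le2m_i$ otherwise. So $\sum_i\kappa_i^2\le2\Gamma_0T$ along every history, and the exponents sum to at most $c\lambda^2\mu^2=c\ell$.

Each exponent is determined before its round. Successive conditioning therefore shows that the likelihood ratio $\mathcal L=d\hat{\mathcal M}/d\mathcal M(d)$ satisfies $\mathbb E_{\mathcal M(d)}\mathcal L^\alpha\le e^{c'\ell}$ for both values of $\alpha$, with $c'$ depending only on $a$.

Take $\epsilon=(c'+2)\mu\sqrt\ell$, so that $\lambda\epsilon=(c'+2)\ell$. Markov's inequality gives

$$\Pr_{\hat{\mathcal M}}[\mathcal L>e^\epsilon]\le\delta^2,\qquad\Pr_{\mathcal M(d)}[\mathcal L<e^{-\epsilon}]\le\delta^2.$$

Thus $\hat{\mathcal M}$ and $\mathcal M(d)$ satisfy both DP inequalities with parameters $(\epsilon,\delta^2)$. Replacing $\hat{\mathcal M}$ by $\mathcal M(d')$ raises the additive term to at most $\delta^2+3e^\epsilon\delta/T$. This is at most $\delta$ for small $\delta_0$, because $\epsilon\le(c'+2)\sqrt{a\ln T}$. ∎

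## Appendix B: Proofs of the Lower Bounds

We use a standard fact: an integer-valued variable with variance $v$ has an atom of mass at least

$$(1+12v)^{-1/2}.\tag{8}$$

To see this, add an independent uniform variable on $[-\frac12,\frac12]$, and recall that a density bounded by $M$ has variance at least $1/(12M^2)$.

### B.1 The Staircase Instance

Let $f(w,(u,v))=(uw-v)^2/2$ on the real line. Given ranks $h_1<\dots<h_r$, the server uses $w_h=2\,\#\{j:h_j<h\}$, which has $r$ interrupts. There are three kinds of record.

- A record with *label* $j\in\{1,\dots,r\}$ is $(1,2j-1)$. Its clipped gradient is $-1$ at ranks up to $h_j$ and $+1$ at later ranks.
- An unlabelled record is $(0,0)$ and has gradient $0$.
- The record $x^*=(1,-1)$ is stored first and has clipped gradient $+1$.

Writing $F_0=F(J)$ and $F_1=F(J\cup\{x^*\})$, we obtain

$$F_1-F_0=1+2\,\#\{j:\text{the record of rank $h_j$ in $J$ has label } j\}.\tag{9}$$

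**Lemma B.1.** *For $s,\sigma\ge1$, there is an instance with at most $\min\{m,\kappa\}$ interrupts and an event $B$ such that $Q(B)-P(B)\ge\kappa/(210\sigma)$.*

**Proof.** Let $r\le m$ be the largest integer with $16r(r+1)\le\min\{s,\sigma\}$. Then $r\le\kappa$. Either $r=m$, or $\kappa^2<16(r+1)(r+2)\le32(2r+1)^2$. In both cases $2r+1\ge\kappa/\sqrt{32}$.

For $j\le r$, put $h_j=4j^2$ and give label $j$ to the positions $t$ with $4j(j-1)<qt\le4j(j+1)$. These positions are at most $N$. Leave the other records unlabelled.

In an infinite Bernoulli$(q)$ sequence, the position $\tau_h$ of the $h$-th success satisfies $\mathbb E[q\tau_h]=h$ and $\operatorname{Var}(q\tau_h)\le h$. By Chebyshev's inequality, $|q\tau_{h_j}-4j^2|<4j$ with probability at least $3/4$. In that case $j$ is counted in (9).

The number of sampled labelled records has mean at most $4r(r+1)\le\sigma/4$. With probability at least $3/4$ it is at most $\sigma$, and then $|F_0|,|F_1|\le2\sigma$. For each $j$, both events hold with probability at least $1/2$. Since $F_1\ge F_0$ always, the event $B=(0,\infty)$ satisfies

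$$Q(B)-P(B)=\mathbb E\big[\Phi(F_1/\sigma)-\Phi(F_0/\sigma)\big]\ge\frac{\Phi'(2)}{\sigma}\cdot\frac{2r+1}2\ge\frac{\kappa}{210\sigma}.\qquad∎$$

### B.2 Proof of Theorem 3.2

We first find $T'\ge\sqrt T/2$ rounds with a common schedule, and an event $B$ with $Q(B)-P(B)\ge u$, such that $qu\sqrt{T'}\ge c_0\mu$ for an absolute constant $0<c_0\le1/2$. There are three cases.

- *Timed view with $\sigma^2/s>\Gamma_0$.* Use all rounds and $B=\{|J|>j\}$, where $j$ is a mode of $\mathrm{Bin}(N,q)$. Then $Q(B)-P(B)$ is the mass of that mode. By (8), we may take $u=1/(4\sqrt s)$.
- *Otherwise, if $\Gamma_0\le2$.* Use all rounds and Lemma B.1 with no interrupts, so that $u=1/(210\sigma)$.
- *Otherwise.* Here $\bar m\kappa>1$, so $\bar mT/\kappa>T/\kappa^2\ge\sqrt T$. Use Lemma B.1 in $T'=\min\{T,\lfloor\bar mT/\kappa\rfloor\}$ rounds, and no interrupts in the rest. This respects the budget, and $T'\kappa^2\ge\Gamma_0T/4$.

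In each chosen round, turn the output into a random sign with conditional mean $\theta(\mathbf 1_B-P(B))$, where $\theta\in[0,1]$. The signs are independent. They have mean $0$ on $d$ and a common mean $\zeta$ on $d'$. Choose $\theta$ so that

$$\nu:=\zeta\sqrt{T'}=c_0\min\{\mu,1\}.$$

Let $\Sigma$ be the sum of the signs, put $z=\sqrt\ell/2\ge1$, and let $E=\{\Sigma\ge z\sqrt{T'}\}$. On $E$, the log likelihood ratio of the signs is

$$\frac{T'}2\ln(1-\zeta^2)+\frac\Sigma2\ln\frac{1+\zeta}{1-\zeta}\ \ge\ -\nu^2+\nu z\ \ge\ \frac{\nu z}2.$$

For fair signs, $\Pr[E]/(1-\Phi(z))\to1$ whenever $z\to\infty$ and $z^3/\sqrt{T'}\to0$ [12]. Both conditions hold uniformly as $\delta\to0$, since $T'\ge\delta^{-1/(2a)}/2$. So $\Pr_d[E]\ge e^{-z^2}=\delta^{1/4}$ for small $\delta_0$. With $\epsilon=\nu z/4$,

$$\Pr_{d'}[E]-e^\epsilon\Pr_d[E]\ge\delta^{1/4}(e^{2\epsilon}-e^\epsilon)\ge\delta^{1/4}\epsilon\ge\frac{c_0}4\delta^{3/4}>\delta.$$

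This proves the theorem with $c_1=c_0/8$. ∎

### B.3 Proof of Corollary 3.3

We have $\mu^2=\Gamma k^2/(T\sigma^2)$ and $2\ell/\epsilon\le\sigma^2\le4\ell/\epsilon$.

If $T\ge c_5\Gamma k^2/\epsilon$, then $\mu^2\le\epsilon^2/(2c_5\ell)$. For large $c_5$, Theorem 3.1 applies and $c_2\mu\sqrt\ell\le\epsilon$.

If $T\le c_4\Gamma k^2/\epsilon$, then $\mu^2\ge\epsilon^2/(4c_4\ell)$. For small $c_4$ and $\delta_0$, this gives $\mu\ge\sqrt\delta$ and $c_1\min\{\mu,1\}\sqrt\ell\ge\epsilon$. Now apply Theorem 3.2. ∎

### B.4 Proof of Proposition 4.1

Use the staircase with $h_j=j$ for $j\le L+1$. Give label $\lfloor qt\rfloor+1$ to each position $t\le n=\lceil L/q\rceil$, and leave the others unlabelled. Let $S_t$ be the number of sampled records among the first $t$.

Record $t$ contributes to (9) exactly when it is sampled and $S_{t-1}=\lfloor qt\rfloor$. This value is a mode of $\mathrm{Bin}(t-1,q)$. By (8),

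$$\mathbb E[F_1-F_0]\ge1+2q\sum_{t=0}^{n-1}\frac1{\sqrt{1+12qt}}\ge1+2\int_0^L\frac{dx}{\sqrt{1+12x}}=\frac{2+\sqrt{1+12L}}3.$$

The output means on $d$ and $d'$ differ by $q\,\mathbb E[F_1-F_0]$. The output variance on $d$ is at most $\sigma^2+\mathbb ES_n^2\le\sigma^2+(L+q)(L+q+1)$. By the Cauchy–Schwarz inequality, $\chi^2$ is at least the squared difference of the means divided by this variance. ∎

## Appendix C: Proof of Theorem 3.4

**(a)** Place the $n$ sampled records of $d$ in uniformly random order, with clipped sum $F_0$. Draw $I$ uniformly from $\{1,\dots,n+1\}$. Put $x^*$ at rank $I$ and move the displaced record, if any, to rank $n+1$. This is one step of the Fisher–Yates shuffle, so the new order is uniform. Its sum is $F_0+V$ with $\|V\|\le3$.

Given a real number $y$, sample $(F_0,V)$ in this way and output

$$F_0+\tfrac\sigma3\,yV+\mathcal N\big(0,\sigma^2(\mathbf I-VV^{\mathsf T}/9)\big).$$

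This maps $\mathcal N(0,1)$ to $P$ and $\mathcal N(3/\sigma,1)$ to $Q$. Apply it round by round, with the schedule determined by the history so far.

**(b)** We may assume that $s$ is large. Put $h=\lfloor s-s^{2/3}\rfloor$. For a batch $J$ drawn from $N+1$ positions and any ordering rule,

$$\sum_{t=1}^{N+1}\Pr\big[t\in J,\ \operatorname{rank}(t)\le h,\ |J|>h\big]=h\Pr[|J|>h].$$

Hence there is a position $t$ such that, given $t\in J$, the event $E=\{\operatorname{rank}(t)\le h<|J|\}$ has probability

$$p_E\ge\frac{h\Pr[|J|>h]}{s+q}=1-O(s^{-1/3}).$$

The last step is Chebyshev's inequality.

Use the loss of Appendix B.1. Put $x^*=(1,-1)$ at position $t$, and let all other records be $(1,1)$. The model is $0$ up to rank $h$ and $1+\beta$ afterwards, where $\beta\in\{0,1\}$. Then $x^*$ always contributes $+1$. Every other record contributes $-1$ up to rank $h$ and $\beta$ afterwards.

If $n$ other records are sampled, the sums without and with $x^*$ are

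$$F_0=-\min\{n,h\}+\beta\max\{n-h,0\},\qquad F_1=F_0+1+(1+\beta)\mathbf 1_E.$$

For every threshold $y$, the total variation distance of the round is therefore at least

$$q\,\mathbb E\Big[\mathbf 1_E\Big(\Phi\big(\tfrac{F_1-y}\sigma\big)-\Phi\big(\tfrac{F_0-y}\sigma\big)\Big)\Big].$$

For $\beta=1$, take $y=\mathbb EF_0$. On $E$, the difference in brackets is at least

$$\frac3{\sigma\sqrt{2\pi}}\Big(1-\frac{(|F_0-y|+3)^2}{2\sigma^2}\Big).$$

Since $F_0$ is a $1$-Lipschitz function of $n$, we have $\operatorname{Var}F_0\le s$. Thus $\mathbb E(|F_0-y|+3)^2\le2s+18$, which gives the first bound.

For $\beta=0$, we have $F_0=-h$ and $F_1=2-h$ on $E$. The threshold $y=1-h$ gives $q\,p_E\,(2\Phi(1/\sigma)-1)$, which is the second bound.

**(c)** Give the common records the same stamps on $d$ and $d'$. Their contributions then agree, so $\|V\|\le1$. The map in (a) applies with $1$ in place of $3$.

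Let $u_1<\dots<u_n$ be the stamps, and let $K(u)$ count those up to time $u$. The $j$-th computation starts at time $\max_{i\le j}(u_i+j-i)$. Its delay is

$$\max_{i\le j}\big[(j-u_j)-(i-u_i)\big]\le2\sup_{0\le u\le s}|K(u)-u|.$$

Given $n\ge1$, the Dvoretzky–Kiefer–Wolfowitz inequality [13] states that $\sup_u|K(u)-nu/s|$ exceeds $x$ with probability at most $2e^{-2x^2/n}$. Its mean is therefore at most $\sqrt{\pi n/2}$. Also $\mathbb E|n-s|\le\sqrt s$ and $\mathbb E\sqrt n\le\sqrt s$. The expected largest delay is thus at most $2(1+\sqrt{\pi/2})\sqrt s\le5\sqrt s$. ∎
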